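# Bounded-Order Lattice Global Optimization Networks Can Be Maximized from Noisy Samples in Polynomial Time, but Are NP-Hard to Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find a near-maximizer of an unknown function of $D$ inputs from one batch of noisy samples. The function is assumed to be an ensemble global optimization network (GON): a sum of unimodal terms, each depending on at most $Q$ inputs through unknown calibrators that all terms share. For fixed $Q$, we give an algorithm that attains expected regret $\varepsilon$ with polynomially many samples and in expected polynomial time. It requires Lipschitz layers, a smoothness condition on one of the two layers (which lattices satisfy), noise of bounded variance, and inputs whose conditional densities are bounded above and below. It requires no concavity, no lower bound on slopes, and no sparsity of the interactions. The algorithm never fits a GON, and we prove that fitting one to inverse-polynomial uniform accuracy is NP-hard, even for noiseless lattice ensembles with $Q=4$. If each input may have two calibrators instead of one, finding a near-maximizer also becomes NP-hard.

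## 1 Introduction

Suppose we hold $N$ independent pairs $(x,y)$, where $y$ is an unknown function $g(x)$ plus zero-mean noise, and no further experiments are possible. We must recommend one input $\hat x$, and we pay the regret $\max g-g(\hat x)$. A manufacturer choosing process settings from old production records is in this position.

Zhao et al. (2022) introduced GONs for this task. A GON is a unimodal function composed with an invertible map $c$, so its maximizer can be read off as $c^{-1}(0)$. For many inputs they use one monotone calibrator per input, followed by a weighted sum of low-dimensional unimodal lattices. Reading off the maximizer takes $O(D)$ time, but only after a nonconvex training problem has been solved, and no guarantee is given for that step. This leaves open whether the shape constraint makes global optimization tractable or only moves the difficulty into training.

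We answer this for ensembles of bounded order. Accurate training is NP-hard (Theorem 3). Nevertheless, under the regularity and sampling conditions of Section 3, the same data yield a near-maximizer in polynomial time (Theorem 1). The theorem covers the lattice ensembles of Zhao et al. with calibrators as the invertible layer. It also covers nonparametric terms, and calibrators that act on small groups of inputs. For lattices with three knots per input, one linear program suffices, and its loss under misspecification does not grow with $D$ (Theorem 2).

Hill climbing does not give such a result, because unimodal functions can have wide plateaus. Our algorithm instead keeps a product set of exponentially many candidates and moves all of them at once. Linear programming finds random moves that barely hurt any candidate. We chain these moves so that the candidates coalesce into one point, in the way that a reset word synchronizes an automaton. That point is then nearly as good as the best initial candidate.

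## 2 Related Work

The result connects optimization from fixed data with combinatorial methods for sums of local terms.

### 2.1 Closest Related Work on Optimization from Data

Maximizing a fitted surrogate goes back to Box and Wilson (1951), and Amos et al. (2017) use convex networks as surrogates. Convexity alone does not prevent exponential sample complexity (Balkanski and Singer, 2017).

The closest guarantee is that of Kuba et al. (2024), who bound the offline regret for sums of local terms. Their bound concerns an exact maximizer of the fitted sum, which is NP-hard to find in general. Message passing finds it in time exponential in the treewidth (Rolland et al., 2018). We allow arbitrary treewidth. We know of no earlier polynomial-time regret guarantee for ensemble GONs.

Given an oracle, one can optimize star-convex functions (Lee and Valiant, 2016) and functions with well-conditioned hidden convexity (Fatkhullin et al., 2024). In both classes a suboptimal value forces a definite slope towards the optimum. Unimodality gives only a Minty-type sign condition, and here only in unknown coordinates. The algorithm of Anagnostides et al. (2025) for the Minty condition guarantees a stationary point, which for a GON can be far from optimal (Prop. 2).

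### 2.2 Closest Related Work on Improving Maps

Shekhovtsov (2014) uses linear programs to certify coordinatewise maps, including stochastic ones, that never worsen a sum of local terms. Such maps eliminate some labels, and he shows that finding the best one is NP-hard. Our certificates are of this kind, and our merging test is a form of dead-end elimination, which he also discusses.

The operator $G_P$ below appears in the dual of the correlated equilibrium program (Hart and Schmeidler, 1989). Myerson (1997) uses that dual to reduce games. Merging states two at a time is the classical way to synchronize an automaton (Černý, 1964; Eppstein, 1990). The new step is to show that unimodality supplies a hidden synchronizing automaton of nearly harmless moves, and that it can be exploited without being identified.

## 3 Ensemble Global Optimization Networks

All proofs are in Appendix A.

### 3.1 Definition

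The input is $x=(x_1,\dots,x_D)$, with blocks $x_i\in[0,1]^k$. The ensembles of Zhao et al. have $k=1$. We write $\|\cdot\|$ for the maximum norm. An *ensemble GON of order $Q$* is a function

$$g(x)=\sum_{t=1}^T\alpha_t\,u_t\big((c_i(x_i))_{i\in S_t}\big),\qquad \alpha_t\ge0,\quad \sum_t\alpha_t\le1,\quad |S_t|\le Q. \tag{1}$$

Each *calibrator* $c_i$ maps $[0,1]^k$ onto a convex set $Z_i\subseteq[-1,1]^k$ containing $0$. Each *term* $u_t:\prod_{i\in S_t}Z_i\to[-1,1]$ is *unimodal*, meaning $u_t(\lambda z)\ge u_t(z)$ for $0\le\lambda\le1$. The bounds on weights and values only fix the scale.

For $L\ge1$, the ensemble is *$L$-regular* if every $c_i$ is $L$-Lipschitz, every $u_t$ is $L$-Lipschitz in each block, and at least one of the following holds.

- **(R1)** For all $t$ and $i\ne j$, $|\Delta_i\Delta_ju_t|\le L\|z_i-z_i'\|\,\|z_j-z_j'\|$. Here $\Delta_i$ is the change caused by replacing $z_i$ with $z_i'$.
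- **(R2)** Every $c_i$ is a bijection, and the derivative of $c_i^{-1}$ is bounded by $L$ and is $L$-Lipschitz in operator norm.

Under (R1) the calibrators may have kinks and flat pieces. Under (R2) the terms may be arbitrary Lipschitz unimodal functions, such as concave ReLU networks that peak at $0$.

### 3.2 Relation to Lattices and to Local Search

A *lattice* is the multilinear interpolant of values given on a regular grid of knots.

**Prop. 1:** Let $k=1$. Suppose the terms in (1) are lattices on $[-1,1]^{S_t}$ with $2V+1$ knots per input, and the calibrators are piecewise linear with keys at least $1/K$ apart. Then the ensemble is $L$-regular under (R1), with $L=\max(4V^2,2K)$.

Regular ensembles can defeat even very large local moves.

**Prop. 2:** For every $D\ge2$ there is an $O(1)$-regular ensemble with $k=1$, $Q=2$, $\max g=1/4$ and $g(1,\dots,1)=0$ that has the following property. No point improves on $(1,\dots,1)$ if it lies within distance $3/4$ of it, or differs from it in at most $D/2$ coordinates.

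### 3.3 The Maximizer Can Be Learned

The samples are i.i.d., with $\mathbb E[y\mid x]=g(x)$ and $\mathbb E(y-g(x))^2\le\sigma^2$. The input has a density, and the conditional density of each block given the others lies in $[\gamma,1/\gamma]$. Thus the inputs may be dependent and the noise heteroscedastic.

**Theorem 1:** Fix $k$ and $Q$. There is a randomized algorithm that, for every $L$-regular ensemble GON sampled as above and every $\varepsilon\in(0,1)$, returns $\hat x$ with
$$\mathbb E\big[\max g-g(\hat x)\big]\le\varepsilon .$$
Its sample size and expected running time are polynomial in $D$, $L$, $1/\gamma$, $1+\sigma$ and $1/\varepsilon$. The algorithm is given these parameters and is told which of (R1) and (R2) holds. It is not given the calibrators, the terms, their number, or the sets $S_t$.

The degree of the polynomial depends on $k$ and $Q$. It is large, and we have not optimized it.

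## 4 Constructing the Predictor

Let $\rho$ be small, with $1/\rho$ an integer. Its value is chosen in Appendix A.5. Put $r=\rho^2$, and let the *label set* $A$ be the grid of spacing $\rho^4$ in $[0,1]^k$. We work with the smoothed objective
$$f(a)=\mathbb E\,g\big((1-r)a+r\xi\big),\qquad \xi\text{ uniform on }[0,1]^{kD}.$$

### 4.1 Fitting Unconstrained Tables

A function $e$ on $A^D$ is *$Q$-local* if $e=\sum_{|S|\le Q}e_S$, where $e_S$ depends only on the blocks in $S$. Let $\|e\|_*$ be the least value of $\sum_S\|e_S\|_\infty$ over such decompositions.

**Lemma 1:** Under the assumptions of Theorem 1, for any $\delta\in(0,1)$ one can compute a $Q$-local $F$ with $\mathbb E\|F-f\|_*\le\delta$. The sample size and time are polynomial in $D$, $L$, $1/\gamma$, $1+\sigma$, $1/\rho$ and $1/\delta$. Unimodality, (R1) and (R2) are not needed.

This step is convex least squares. The remaining task is to maximize $F$.

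### 4.2 Safe Moves

Write $e\succeq-\eta$ if $e+\eta$ is a sum of nonnegative functions of at most $Q$ blocks each. This implies $e\ge-\eta$ everywhere, and it is implied by $\|e\|_*\le\eta$.

By inclusion–exclusion, a $Q$-local function is determined by its values at the points that differ from a fixed base point in at most $Q$ blocks. Hence $e\succeq-\eta$ is a linear system of polynomial size in $e$ and the unknown nonnegative tables.

A *move* is a tuple $P=(P_1,\dots,P_D)$ of stochastic matrices on $A$. Define
$$(G_Pe)(a)=\sum_{i=1}^D\Big(\sum_{b\in A}P_i(a_i,b)\,e(b,a_{-i})-e(a)\Big).$$
If a uniformly random block $j$ takes one step of $P_j$, the expected change in $e$ is $G_Pe/D$. The function $G_Pe$ is $Q$-local and affine in $P$, and
$$\|G_Pe\|_*\le2Q\|e\|_*. \tag{2}$$

Fix tolerances $\eta,\tau\ge0$. A move is *safe* if $G_PF\succeq-\eta$. An ordered pair of labels $(b,b')$ is *mergeable at block $i$* if $F(b',a_{-i})-F(b,a_{-i})\succeq-\tau$. We regard a tuple of maps $\varphi_i:A\to A$ as a move with 0–1 matrices.

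Let $h=\rho$ under (R1) and $h=\rho^3$ under (R2), and set
$$C=6kQ^2L^4,\qquad \eta=2C\rho h,\qquad \tau=2C\rho,\qquad J=\lceil h^{-1}\ln(1/\rho)\rceil .$$

**Lemma 2:** If $g$ is an $L$-regular ensemble GON and $\|F-f\|_*\le\rho^4$, then there are maps $\varphi_i:A\to A$ such that

1. the move $\varphi$ is safe, and
2. every pair of labels in $\varphi_i^J(A)$ is mergeable at block $i$.

The map $\varphi_i$ shrinks the calibrated value by the factor $1-h$. The algorithm does not know these maps. What matters is that the total cost $J\eta+\tau$ tends to zero with $\rho$.

### 4.3 Finding the Maximizer

For each block $i$, form a directed graph $H_i$ on $A\times A$. It has an edge $(b,b')\to(d,d')$ if some safe move satisfies $P_i(b,d)=P_i(b',d')=1$. One linear program decides each edge and supplies a witness $P$.

The algorithm starts from nonempty sets $R_1,\dots,R_D\subseteq A$. While some $R_i$ contains distinct labels $b,b'$, it performs the following round.

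1. Find a path of length at most $J$ in $H_i$ from $(b,b')$ to a mergeable pair $(d,d')$. If there is none, stop and return any point.
2. Process the edges of the path in order. For an edge with witness $P$, draw $j$ uniformly from $\{1,\dots,D\}$ and replace every label $a\in R_j$ by a draw from $P_j(a,\cdot)$. Repeat until a draw with $j=i$ has been made.
3. Now $d,d'\in R_i$. Replace $d$ by $d'$.

When all the sets are singletons, the algorithm returns the point $\hat a$ that they define.

**Lemma 3:** Let $F$ be any $Q$-local function for which maps with the two properties in Lemma 2 exist. If initially $|R_i|\le m$ for all $i$, then
$$\mathbb E F(\hat a)\ge\max_{R_1\times\dots\times R_D}F-Dm(J\eta+\tau),$$
where the maximum is over the initial sets. For every $Q$-local $F$, the expected running time is polynomial in $D$, $|A|$, $J$ and the input length.

The witnesses need not resemble the true calibrators, or one another. They may disturb blocks that are already singletons, but they cannot split them. Theorem 1 follows by taking each $R_i$ to be a coarse net whose size does not depend on $\rho$.

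### 4.4 Three-Knot Lattices Need Only One Linear Program

The simulations and hyperparameter experiments of Zhao et al. use lattices with three knots per input. For these it suffices to consider moves in which all rows of $P_i$ equal one distribution $\mu_i$. We write $G_\mu$ for the corresponding operator.

**Theorem 2:** Let $F$ be $Q$-local on $A^D$. Suppose $\|F-g_0\|_*\le\zeta$, where $g_0$ is an order-$Q$ ensemble of unimodal lattices with knots $\{-1,0,1\}$, whose calibrators are arbitrary maps $A\to[-1,1]$ that take the value $0$. Minimize $\eta$ subject to $G_\mu F\succeq-\eta$, and draw $\hat a$ from $\mu_1\otimes\dots\otimes\mu_D$. Then
$$\mathbb EF(\hat a)\ge\max F-C_Q\,\zeta ,$$
where $C_Q$ depends only on $Q$. One can take $C_2=8$ and $C_3=18$.

Lemma 1 does not use unimodality, so this applies to data from local objectives that are only near such an ensemble.

## 5 Hardness Results

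The algorithm returns no calibrators, and there is a reason. Call $\tilde g=u\circ c$ a *calibrated GON* if $c$ acts on each scalar input by a continuous strictly monotone map with $0$ in its range, and $u$ is any unimodal function of all $D$ variables.

**Theorem 3:** From a 3-CNF formula one can construct in polynomial time an efficiently evaluable function $g$ and an inverse-polynomial $\delta>0$ with two properties.

1. If the formula is satisfiable, $g$ is exactly an ensemble of unimodal lattices with $k=1$ and $Q=4$. It has polynomially many knots and nine equally spaced keys per calibrator.
2. If a calibrated GON $u\circ c$ is uniformly within $\delta$ of $g$, then rounding $c^{-1}(0)$ gives a satisfying assignment.

Hence, unless NP = RP, no polynomial-time learner can fit these ensembles by GONs with piecewise linear calibrators to every prescribed inverse-polynomial uniform accuracy, even from noiseless uniform samples. The same holds for mean squared error if the output must be an ensemble of fixed order with a polynomially bounded Lipschitz constant.

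Neither structural assumption of Theorem 1 can be dropped.

**Prop. 3:** Suppose each input has two calibrators with a common zero, and each term uses one of the two. Unless NP = RP, no polynomial-time algorithm attains expected regret $2^{-10}$. This holds for $k=1$, $Q=3$, $L=O(1)$, concave terms, and noiseless uniform samples.

**Prop. 4:** For a single unimodal three-knot lattice on all $D\ge2$ inputs, with uniform inputs and standard Gaussian noise, worst-case expected regret below $1/2$ requires $N>3^D/4$.

**Table 1:** Summary for $L$-regular models sampled as in Section 3.3.

| Model | Task | Complexity |
|---|---|---|
| Fixed order, shared calibrators | Near-maximizer | Polynomial time and samples |
| Order 4, shared calibrators | Accurate GON fit | NP-hard |
| Order 3, two calibrators per input | Near-maximizer | NP-hard |
| One lattice on all inputs | Near-maximizer | Exponentially many samples |

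## 6 Conclusions

For regular ensembles of bounded order, unimodality behind shared calibrators makes global optimization from fixed noisy data tractable. This does not come from fitting the constrained model, which is NP-hard in the worst case. Nor does it come merely from the terms having a common maximizer, as Prop. 3 shows. It comes from their having a common family of paths to that maximizer, which can be used after an unconstrained fit.

## References

Amos, B., Xu, L., and Kolter, J. Z. Input convex neural networks. *ICML*, 2017.

Anagnostides, I., Farina, G., Sandholm, T., and Zhang, B. H. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

Balkanski, E. and Singer, Y. The sample complexity of optimizing a convex function. *COLT*, 2017.

Box, G. E. P. and Wilson, K. B. On the experimental attainment of optimum conditions. *JRSS B*, 13, 1951.

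Černý, J. Poznámka k homogénnym experimentom s konečnými automatmi. *Mat.-Fyz. Časopis*, 14, 1964.

Eppstein, D. Reset sequences for monotonic automata. *SIAM J. Comput.*, 19, 1990.

Fatkhullin, I., He, N., and Hu, Y. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

Hart, S. and Schmeidler, D. Existence of correlated equilibria. *Math. Oper. Res.*, 14, 1989.

Håstad, J. Some optimal inapproximability results. *J. ACM*, 48, 2001.

Klivans, A. and Meka, R. Learning graphical models using multiplicative weights. *FOCS*, 2017.

Kuba, J. G., Uehara, M., Abbeel, P., and Levine, S. Functional graphical models: Structure enables offline data-driven optimization. *AISTATS*, 2024.

Lee, J. C. H. and Valiant, P. Optimizing star-convex functions. *FOCS*, 2016.

Myerson, R. B. Dual reduction and elementary games. *Games Econ. Behav.*, 21, 1997.

Rolland, P., Scarlett, J., Bogunovic, I., and Cevher, V. High-dimensional Bayesian optimization via additive models with overlapping groups. *AISTATS*, 2018.

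Shekhovtsov, A. Maximum persistency in energy minimization. arXiv:1404.3653, 2014.

Zhao, S., Louidor, E., Mangylov, O., and Gupta, M. Global optimization networks. arXiv:2202.01277, 2022.

## A Proofs

Throughout, $g_t$ denotes the $t$-th term of (1) as a function of $x$, and $f_t$ denotes its smoothing. Both are $L^2$-Lipschitz in each block, and $|f_t-g_t|\le QL^2r$.

### A.1 Lattices Are Regular, and Local Search Can Stall

*Proof of Prop. 1.* The cells have side $1/V$ and the values lie in $[-1,1]$. Within a cell, first derivatives are therefore at most $2V$ in absolute value, and mixed second derivatives at most $4V^2$. Splitting a segment or rectangle along cell boundaries gives the Lipschitz bound and (R1). Calibrator slopes are at most $2K$. ∎

*Proof of Prop. 2.* Take identity calibrators, and let $g$ be the average over pairs $i<j$ of $u(x_i,x_j)$, where
$$u(a,b)=\tfrac14(1-2a-2b)_+^2-(a-b)^2 .$$
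Both summands are non-increasing along rays from $0$, and $u$ has a Lipschitz gradient. So the ensemble is regular, and $\max g=g(0)=1/4$.

If all $x_i\ge1/4$, the positive summand always vanishes. Suppose instead that at least $D/2$ coordinates equal $1$, and that $n\le D/2$ coordinates are below $1/2$. Then the positive summands total at most $n^2/8$. The negative ones total at most $-n(D/2)/4\le-n^2/4$. In both cases $g(x)\le0$. ∎

### A.2 Least Squares Learns the Local Tables

*Proof of Lemma 1.* Let $\Pi$ be the input distribution. Split $[0,1]^k$ into $\ell^k$ equal cells. As features, use the indicators of all products of cells over all sets of at most $Q$ blocks. There are $p\le(D+1)^Q\ell^{kQ}$ features.

For $\theta\in[-1,1]^p$, let $g_\theta$ be the corresponding linear combination. Grouping the terms of (1) by $S_t$ shows that some $g_\theta$ is uniformly within $QL^2/\ell$ of $g$.

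Let $\hat g$ minimize the sample mean of $g_\theta(x)^2-2yg_\theta(x)$ over this box. This is a convex quadratic program. Its coefficients are $p^2$ empirical moments with standard deviation at most $N^{-1/2}$, and $p$ with standard deviation at most $(1+\sigma)N^{-1/2}$. Summing their deviations bounds the error of the objective uniformly in $\theta$. So $e=\hat g-g$ satisfies
$$\mathbb E\|e\|_{L^2(\Pi)}^2\le(QL^2/\ell)^2+2\big(p^2+2p(1+\sigma)\big)N^{-1/2}. \tag{3}$$

We pass to local errors by peeling off the highest-order terms, as is done in learning graphical models (Klivans and Meka, 2017). Let $E_i$ average block $i$ uniformly. Write $e=\sum_{|S|\le Q}e_S$ for the Hoeffding decomposition,
$$e_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,e .$$
Put $e^{q}=\sum_{|S|\le q}e_S$ and $M_q=\|e^q\|_{L^1(\Pi)}$. Let $\|\cdot\|_1$ refer to the uniform measure.

Fix $S$ with $|S|=q$. Every other component of $e^q$ omits a block of $S$. Hence $e_S=\prod_{i\in S}(I-E_i)e^q$ at every value of $x_{-S}$, and
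$$\|e_S\|_1\le2^q\int|e^q(x_S,x_{-S})|\,dx_S .$$

By the chain rule, the conditional density of $x_S$ given $x_{-S}$ lies in $[\gamma^q,\gamma^{-q}]$, because each factor is an average of full conditional densities. Averaging over $x_{-S}$ gives
$$\|e_S\|_1\le(2/\gamma)^qM_q,\qquad \|e_S\|_{L^1(\Pi)}\le(2/\gamma^2)^qM_q .$$

Set $B=1+(2D/\gamma^2)^Q$. Then $M_{q-1}\le BM_q$ and $\sum_{|S|=q}\|e_S\|_1\le(B-1)M_q$. Summing over $q$ gives $\sum_S\|e_S\|_1\le B^{Q+1}M_Q$.

The smoothing $\bar e_S$ of $e_S$ is an average over a cube of volume at least $r^{kQ}$. Therefore
$$\sum_S\|\bar e_S\|_\infty\le r^{-kQ}B^{Q+1}\|e\|_{L^2(\Pi)}. \tag{4}$$

Let $F$ be the smoothing of $\hat g$, restricted to $A^D$. Its tables are computed from volumes of intersections of boxes. By (3) and (4), polynomial choices of $\ell$ and then $N$ give $\mathbb E\|F-f\|_*\le\delta$. Inverse-polynomial precision in the data and in the quadratic program suffices. ∎

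### A.3 Unimodality Supplies a Synchronizing Safe Move

*Proof of Lemma 2.* Since $Z_i$ is convex and contains $0$, for each $x\in[0,1]^k$ we can choose $\psi_i(x)$ with
$$c_i(\psi_i(x))=(1-h)c_i(x).$$
For $a\in A$, let $\varphi_i(a)$ be a label nearest to $\psi_i(a)$. Unimodality gives $g_t(\psi(x))\ge g_t(x)$ for all $x$.

For a function $e$ of the blocks in $S_t$, put
$$\Gamma e(a)=\sum_{i\in S_t}\big[e(\psi_i(a_i),a_{-i})-e(a)\big].$$
Let $\Delta_i$ now denote the change from $a_i$ to $\psi_i(a_i)$. Telescoping twice gives
$$e(\psi(a))-e(a)-\Gamma e(a)=\sum_{j<i}\Delta_j\Delta_i\,e\big(\psi(a)_{<j},a_{\ge j}\big), \tag{5}$$
where the sum has at most $Q^2/2$ nonzero summands.

*Case (R1).* Here $h=\rho$. Apply (5) to $g_t$. Each calibrated block moves by at most $h$, so each mixed difference is at most $Lh^2$ in absolute value. Thus $\Gamma g_t\ge-Q^2Lh^2$. Passing to $f_t$ costs at most $2Q^2L^2r$. Since $h^2=r=\rho h$,
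$$\Gamma f_t\ge-3Q^2L^2\rho h .$$

*Case (R2).* Here $h=\rho^3$. The map $z\mapsto c_i^{-1}((1-h)z)-c_i^{-1}(z)$ has norm at most $Lh$, and its derivative has norm at most $2Lh$. So $w_i=\psi_i-\mathrm{id}$ is bounded by $Lh$ and is $2L^2h$-Lipschitz.

Let $X=(1-r)a+r\xi$ and $X'=(1-r)\psi(a)+r\xi$. Then
$$\|\psi_i(X_i)-X_i'\|=\|w_i(X_i)-(1-r)w_i(a_i)\|\le3L^2rh .$$
Consequently
$$f_t(\psi(a))=\mathbb Eg_t(X')\ge\mathbb Eg_t(\psi(X))-3QL^4rh\ge f_t(a)-3QL^4rh .$$

Next consider a mixed difference of $f_t$. The change in block $i$ alters the integrand by at most $L^3h$. The change in block $j$ translates a uniform density on a cube of side $r$ by at most $Lh$, which alters that density by at most $2kLh/r$ in $L^1$. So the mixed difference is at most $2kL^4h^2/r=2kL^4\rho h$ in absolute value. By (5),
$$\Gamma f_t\ge-4kQ^2L^4\rho h .$$

*Safety.* In both cases, replacing $\psi$ by $\varphi$ costs at most $QL^2\rho^4\le QL^2\rho h$. Hence $G_\varphi f_t\ge-C\rho h$. Each $G_\varphi f_t$ depends only on the blocks in $S_t$, so $G_\varphi f\succeq-C\rho h$. By (2), $\|G_\varphi(F-f)\|_*\le2Q\rho^4\le C\rho h$. Therefore $G_\varphi F\succeq-\eta$.

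*Merging.* We have $\|c_i(\varphi_i(a))\|\le(1-h)\|c_i(a)\|+L\rho^4$. So every $b\in\varphi_i^J(A)$ satisfies
$$\|c_i(b)\|\le e^{-hJ}+L\rho^4/h\le2L\rho .$$
On the smoothing cube of $b$ we then have $\|c_i\|\le3L\rho$. Exchanging two such labels changes each $f_t$ by at most $6L^2\rho$. The resulting change in $F$ has $\|\cdot\|_*$-norm at most $6L^2\rho+2\rho^4\le\tau$. ∎

### A.4 Pairwise Merging Nearly Preserves the Best Candidate

*Proof of Lemma 3.* For any $b,b'$, the pairs $(\varphi_i^s(b),\varphi_i^s(b'))$, $s=0,\dots,J$, form a walk in $H_i$, with $\varphi$ witnessing every edge. The walk ends at a mergeable pair, so step 1 always succeeds.

While an edge is processed, block $i$ is updated exactly once, and the two chosen labels follow that edge with probability one. By the end of the round they have been identified. No set ever grows, so there are at most $Dm$ rounds.

Fix a maximizer of $F$ on the initial product set. Follow it through the algorithm by applying every replacement to its coordinates. This tracked point always lies in the current product set, so it ends at $\hat a$.

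Consider one edge, with witness $P$. Given the past, a draw changes the value of the tracked point $a$ by $G_PF(a)/D\ge-\eta/D$ in expectation. The number $\nu$ of draws is geometric with mean $D$, and the event $\{\nu\ge s\}$ is determined before draw $s$. Since $F$ is bounded, the expected change over the edge is at least
$$-\frac\eta D\sum_{s\ge1}\Pr(\nu\ge s)=-\eta .$$
Step 3 loses at most $\tau$. Each round therefore loses at most $J\eta+\tau$ in conditional expectation, which gives the bound.

Building the graphs and testing mergeability takes $O(D|A|^4)$ linear programs of polynomial size. For any $F$, the expected number of draws is at most $D^2mJ$. ∎

### A.5 The Regret Bound

*Proof of Theorem 1.* Set
$$m=\lceil4QL^2/\varepsilon\rceil^k,\qquad 1/\rho=\lceil32CDm/\varepsilon\rceil^2 .$$
Split $[0,1]^k$ into $m$ equal cubes, and let each $R_i$ consist of their centers, rounded to $A$. Every point is within $\varepsilon/(4QL^2)$ of $R_i$. Hence the maximum of $g$ on $\prod_iR_i$ is at least $\max g-\varepsilon/4$.

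Apply Lemma 1 with $\delta=\varepsilon\rho^4/4$, run the algorithm of Section 4.3, and return $\hat x=\hat a$. By Markov's inequality, $\|F-f\|_*\le\rho^4$ except with probability at most $\varepsilon/4$. The exceptional event contributes at most $\varepsilon/2$ to the expected regret.

Otherwise $|F-g|\le\rho^4+QL^2r\le C\rho$ on $A^D$. By Lemmas 2 and 3, the conditional expected regret is at most
$$\frac\varepsilon4+2C\rho+Dm(J\eta+\tau)\le\frac\varepsilon4+2CDm\,\rho\big(\ln(1/\rho)+3\big)\le\frac\varepsilon4+8CDm\sqrt\rho\le\frac\varepsilon2 .$$
Finally, $1/\rho$, $|A|$ and $J$ are polynomial in the stated parameters. ∎

### A.6 Three-Knot Lattices Allow Jumps to the Center

*Proof of Theorem 2.* A three-knot lattice $u$ is multilinear on an orthant containing both $z$ and $0$. If it is unimodal, then
$$\sum_i\big[u(0,z_{-i})-u(z)\big]=-\frac{d}{d\lambda}u(\lambda z)\Big|_{\lambda=1^-}\ge0 .$$
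Let $\mu_i^0$ be the point mass at a zero of the $i$-th calibrator. Then $G_{\mu^0}g_0\succeq0$. By (2), the optimal solution $(\mu,\eta)$ has $\eta\le2Q\zeta$.

Fix $a\in A^D$. Form $a^\lambda$ by keeping each $a_i$ independently with probability $\lambda$ and otherwise drawing it from $\mu_i$. Then $q(\lambda)=\mathbb EF(a^\lambda)$ is a polynomial of degree at most $Q$. Differentiating block by block gives
$$\lambda q'(\lambda)=-\mathbb E\,G_\mu F(a^\lambda)\le\eta .$$

Let $\lambda_j\in(0,1)$ and $\omega_j>0$ be the nodes and weights of Gauss–Legendre quadrature on $[0,1]$ with $\lceil Q/2\rceil$ nodes. It is exact for $q'$, so
$$F(a)-\mathbb EF(\hat a)=q(1)-q(0)=\sum_j\omega_jq'(\lambda_j)\le2Q\zeta\sum_j\frac{\omega_j}{\lambda_j}.$$
The last sum equals $2$ for one node and $3$ for two nodes. ∎

### A.7 Fitting a GON Is NP-Hard

*Proof of Theorem 3.* Let the formula have $M$ clauses, each on three distinct variables. Use one input $x_j$ per variable and one extra input $s$. The *value* $w$ of a literal is $x_j$ if it is positive and $1-x_j$ if it is negative. The function constructed below meets the normalization in (1) after halving, which only halves $\delta$.

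*Construction.* Fix two piecewise polynomial $C^2$ functions with rational coefficients.

- The cutoff $\chi:\mathbb R^4\to[0,1]$ equals $1$ for $\|v\|\le1/32$ and $0$ for $\|v\|\ge1/16$.
- The function $H:\mathbb R\to[-2,2]$ is non-decreasing, is the identity on $[-1,1]$, and has a compactly supported derivative.

Let $\omega=(-2,1,1,1)$. For $\kappa\le1/64$ with $1/\kappa$ an integer, set $n_0=16/\kappa^2$. Let $\beta$ be the multilinear interpolant of $\kappa\chi(v)H(\omega\cdot v/\kappa)$ on the grid of spacing $1/n_0$. Then $|\beta|\le2\kappa$, and $\beta=0$ for $\|v\|\ge1/16$.

The interpolated function has second derivatives of size $O(1/\kappa)$, so interpolation changes its gradient by $O(\kappa)$. Hence, off the grid hyperplanes,
$$\|\nabla\beta(v)-\theta(v)\,\omega\|\le C_0\kappa,\qquad \theta(v)=\chi(v)H'(\omega\cdot v/\kappa)\ge0, \tag{6}$$
for an absolute integer constant $C_0\ge1$. Note that $\theta(v)=1$ for $\|v\|\le\kappa/5$.

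Take $\kappa=1/(64C_0M)$ and $\delta=\kappa/30$. For clause $t$ with literal values $w_1,w_2,w_3$, put
$$v_t=(s-\tfrac12,\,w_1-\tfrac34,\,w_2-\tfrac34,\,w_3-\tfrac34),\qquad g=\frac1M\sum_{t=1}^M\big(s+M\beta(v_t)\big).$$

*Property 1.* Fix a satisfying assignment and let $V=163n_0$. For a true variable, use the increasing calibrator $c^+$ with $c^+(1)=0$ and slopes $256n_0$, $8n_0$, $256n_0$ on $[0,\frac12]$, $[\frac12,\frac78]$, $[\frac78,1]$. For a false variable, use $-c^+(1-x)$. For $s$, use $V(s-1)$.

These maps send grid points to integers, and have range $[-V,0]$ or $[0,V]$. In calibrated coordinates, each term $s+M\beta(v_t)$ is therefore a lattice on one orthant of $[-V,V]^4$. Extend it to the other orthants by reflection, and rescale the coordinates by $1/V$.

It remains to check unimodality. Under the inward flow $\dot z=-z$, an input moves towards the zero of its calibrator at speed $|c|/c'$. Where $\|v_t\|\ge1/16$, the term equals $s$ and does not decrease. Where $\|v_t\|<1/16$:

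- $\dot s\in[7/16,9/16]$;
- a true literal has $\dot w\in[4,5]$;
- a false literal has $\dot w\in[-1,0)$.

In particular, the path meets grid hyperplanes only finitely often in this region. At least one literal is true, so $\omega\cdot\dot v_t\ge4-2-9/8>0$. The four speeds sum to at most $16$. By (6), the term increases at rate at least $7/16-16C_0\kappa M>0$. So every term is unimodal.

*Property 2.* Let $\tilde g=u\circ c$ be within $\delta$ of $g$, and let $p=c^{-1}(0)$. As $\lambda$ falls from $1$ to $0$, each coordinate of $c^{-1}(\lambda c(x))$ moves continuously and monotonically to that of $p$, and $\tilde g$ does not decrease. So $g$ never falls more than $2\delta$ below its starting value on such a path.

Since $g=1$ when $s=1$, and $g\le s+2\kappa M$ everywhere, the $s$-coordinate of $p$ exceeds $3/4$.

Declare variable $j$ true if $p_j>1/2$, and suppose clause $t$ is violated. Start from the point with $v_t=0$ whose other coordinates agree with $p$. Along its path, $s$ increases to more than $3/4$, the three literal values decrease to at most $1/2$, and nothing else moves.

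While $\|v_t\|\le\kappa/5$, any clause containing the negation of one of these three literals has $\beta=0$. Applying (6) to the remaining clauses gives
$$\partial_sg\le1-2+C_0\kappa M\le-\tfrac12,\qquad \partial_wg\ge1-C_0\kappa M\ge\tfrac12$$
for each of the three literal values $w$. By continuity, difference quotients obey these bounds on grid hyperplanes too. When the path reaches $\|v_t\|=\kappa/5$, the value of $g$ has fallen by at least $\kappa/10>2\delta$. This is a contradiction, so the assignment satisfies the formula.

*Consequences for learning.* Samples of $g$ can be generated from the formula alone, and a proposed assignment can be checked. An efficient learner with uniform error $\delta$ would therefore put 3-SAT in RP.

For mean squared error, suppose $e=\tilde g-g$ has fixed order $Q'$ and a polynomial Lipschitz constant $\Lambda$. Inequality (4) applies to $e$ for every $r\in(0,1)$, with $Q'$ in place of $Q$ and $\gamma=1$. It gives
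$$\|e\|_\infty\le\Lambda r+r^{-Q'}B^{Q'+1}\|e\|_{L^2}.$$
Taking $r=\delta/(2\Lambda)$, with $\Lambda\ge1$, shows that a small enough inverse-polynomial mean squared error implies uniform error at most $\delta$. ∎

### A.8 Shared Calibrators and Bounded Order Are Needed

*Proof of Prop. 3.* Håstad (2001) proved that, for every constant $\epsilon'>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\epsilon'$ fraction of the clauses can be satisfied.

For clause $t$ with literal values $w_1,w_2,w_3$, put
$$b_t=\prod_{j=1}^3\frac{33-32w_j}{33},\qquad g=-\frac1M\sum_t\big(b_t-\tfrac1{32}\big)_+^2 .$$
A satisfying assignment $x^*$ has $b_t\le1/33$ for all $t$, so it maximizes every term and $g(x^*)=0$.

Calibrate each literal by $z=\log_{33}\big((33-32w)/(33-32w^*)\big)$, where $w^*$ is its value at $x^*$. This uses two smooth monotone calibrators per variable, both vanishing at $x^*$. In these coordinates $b_t$ is the exponential of an affine function. Each term is therefore concave and maximized at $0$, hence unimodal, and it has a Lipschitz gradient.

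Suppose $\mathbb E[-g(\hat x)]\le2^{-10}$. Set variable $j$ true independently with probability $\hat x_j$. Clause $t$ then fails with probability $\prod_j(1-w_j)\le b_t$. By Cauchy–Schwarz, the expected fraction of failed clauses is at most $1/32+2^{-5}=1/16$. With probability at least $1/3$, that fraction is at most $3/32<1/8$. Håstad's theorem now gives NP = RP. ∎

*Proof of Prop. 4.* For $p\in\{0,1\}^D$, let $g_p(x)=\prod_i(1-|x_i-p_i|)$. This is a unimodal three-knot lattice with calibrators $x_i-p_i$. It satisfies $\max g_p=1$ and $\int g_p^2=3^{-D}$, and $\sum_pg_p\equiv1$.

The Kullback–Leibler divergence between the data under $g_p$ and pure noise is $N3^{-D}/2$. By Pinsker's inequality,
$$2^{-D}\sum_p\mathbb E_p\,g_p(\hat x)\le2^{-D}+\tfrac12\sqrt{N3^{-D}} .$$
This is at most $1/2$ when $N\le3^D/4$. ∎

## B Open Questions

Theorem 1 needs one of the two layers to have some smoothness. We do not know whether Lipschitz continuity of both layers is enough. It also needs each term to be unimodal, as the construction of Zhao et al. enforces. If only the sum is unimodal, the local certificates of Section 4.2 need not exist.

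Our invertible layer acts on blocks of bounded size. Dense invertible layers and conditional GONs are not covered. Finally, we prove a dimension-free misspecification bound only for three-knot lattices. It would be useful to have one for all regular ensembles.
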